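# A One-Point Recurrence for the Antichain-Direction Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary, self-contained proof of Pan's threshold theorem for the directions under which $N$ random points in $\mathbb R^d$ form an antichain. The earlier proof rests on two forms of Suen's correlation inequality. We replace both by one recurrence in the sample size, obtained from union bounds. All three regimes of the theorem follow, including the Poisson limit when $\binom N2 2^{1-d}-(d-1)\ln 2$ converges. The underlying joint estimate acquires explicit constants and has one error term in place of three.

**Keywords:** comparability learning, random orders, antichains, coupon collector, Poisson approximation

## 1 Scope and provenance

We reprove the antichain-direction threshold of Pan (2026, Theorem 5.1) under its original hypotheses. Each pair of sample points is comparable under exactly one of $2^{d-1}$ classes of directions. The theorem says that the number of unused classes behaves as in the coupon-collector problem (Erdős and Rényi, 1961), although the pairs are dependent.

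**The step being replaced.** The difficulty is to find the probability that $k$ given classes are all unused. At the threshold this has order $2^{-kd}$, and it is needed to relative error $o(1)$. Pan obtains it from Theorems 2 and 8 of Janson (1998), which are upper and lower versions of the inequality of Suen (1990). We know of no other earlier proof.

**The replacement.** Add sample points one at a time, and let $a_n$ be the probability that the first $n$ contain no pair from the given classes. The first forbidden pair usually appears alone, and deleting its endpoints leaves a smaller sample of the same kind. This suggests
$$a_n-a_{n+1}\approx np\,a_{n-1},$$
where $p$ is the probability that one pair is forbidden. Lemma 3.1 proves this recurrence with an error term, and Lemma 3.2 solves it.

**Retained ingredients.** The three-point bound in Lemma 3.3, the passage through factorial moments, and the use of monotonicity above the threshold follow Pan. So does the deduction in Section 6. We prove each of them in full. Antecedents of the recurrence are credited in Section 3.3.

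**Coverage and exclusions.** Besides the threshold, we recover Pan's joint estimate (Theorem 4.1 there) and the negative-feedback threshold (Theorem 6.2 there). The only probabilistic inequalities assumed are the union bound and Markov's inequality. The algorithms and covering witnesses of that paper are not discussed.

## 2 Setting and notation

Our symbols agree with Pan (2026). For a direction $\sigma\in\Sigma_d=\{-1,1\}^d$, write $x\preceq_\sigma y$ if $\sigma_ix_i\le\sigma_iy_i$ for all $i$. The directions fall into $2^{d-1}$ *classes* $[\sigma]=\{\sigma,-\sigma\}$. When $x$ and $y$ differ in every coordinate, put $\chi(x,y)=(\operatorname{sgn}(y_i-x_i))_i$ and call $[\chi(x,y)]$ the class of the pair $\{x,y\}$. This class consists of exactly the directions that make the pair comparable. For finite $A\subseteq\mathbb R^d$, let $\operatorname{Ant}(A)$ be the set of directions that make no two points of $A$ comparable.

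**Random model.** Let $X^{(1)},X^{(2)},\ldots$ be i.i.d. points of $\mathbb R^d$ with independent coordinates. Each coordinate has a continuous law, which may depend on the coordinate. Ties have probability zero and are ignored. Put $A_N=\{X^{(1)},\ldots,X^{(N)}\}$, and let $K_\sigma$ count the pairs of $A_N$ of class $[\sigma]$. The number of unused classes is
$$Z_N=\#\{[\sigma]:K_\sigma=0\}=\tfrac12|\operatorname{Ant}(A_N)|.$$
Define
$$\lambda_N=\binom N2 2^{1-d},\qquad c_N=\lambda_N-(d-1)\ln2,\qquad \nu_N=2^{d-1}e^{-\lambda_N}=e^{-c_N}.$$

**Conventions.** Limits are taken along any sequence of integer pairs $(N,d)$ with $d\to\infty$. Replacing the subscript $N$ by another sample size leaves $d$ unchanged. We write $[n]=\{1,\ldots,n\}$ and $(z)_k=z(z-1)\cdots(z-k+1)$.

## 3 Tools

### 3.1 Adding one point

This subsection uses only that the points are i.i.d. Fix a measurable symmetric relation, and call a pair of distinct indices $\{u,v\}$ an *edge* if $X^{(u)}$ and $X^{(v)}$ are related. Let $p$ and $q$ satisfy
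$$\mathbb P(\{1,2\}\text{ is an edge})=p,\qquad \mathbb P(\{1,2\}\text{ and }\{1,3\}\text{ are edges})\le q,\qquad p^2\le q. \tag{1}$$
Let $a_n$ be the probability that $[n]$ contains no edge, with $a_n=1$ for $n\le1$.

**Lemma 3.1 (One-point recurrence)** *For every $n\ge1$,*
$$np\,a_{n-1}-2n^2q\,a_{n-2}\;\le\;a_n-a_{n+1}\;\le\;np\,a_{n-1}.$$

**Proof** The middle term is the probability of the event $D$ that $[n+1]$ contains an edge but $[n]$ does not. For $u\in[n]$, let $B_u$ be the event that $\{u,n+1\}$ is an edge and $[n]\setminus\{u\}$ contains none. These two conditions involve disjoint sets of points, so $\mathbb P(B_u)=p\,a_{n-1}$. The events $B_u$ cover $D$, which gives the upper bound.

Let $B_u'\subseteq B_u$ be the event that $\{u,n+1\}$ is the *only* edge in $[n+1]$. On $B_u\setminus B_u'$, a second edge joins $u$ or $n+1$ to some $v\in[n]\setminus\{u\}$, while $[n]\setminus\{u,v\}$ contains no edge. There are fewer than $2n$ choices of the second edge. By independence, each contributes probability at most $q\,a_{n-2}$. Hence
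$$\mathbb P(B_u')\ge p\,a_{n-1}-2nq\,a_{n-2}.$$
The $n$ events $B_u'$ are disjoint and contained in $D$, which gives the lower bound. ∎

**Lemma 3.2 (Solution of the recurrence)** *If $Np\le\frac14$, then $a_N>0$ and*
$$\Bigl|\ln a_N+\binom N2p\Bigr|\le\tfrac83N^3q.$$

**Proof** Put $r_n=1-a_{n+1}/a_n\ge0$, so that $r_{-1}=r_0=0$. Divided by $a_{n-1}$, the recurrence reads
$$np-\frac{2n^2q}{1-r_{n-2}}\;\le\;r_n(1-r_{n-1})\;\le\;np. \tag{2}$$
By induction, the right inequality gives $r_n\le2np\le\frac12$ for $0\le n<N$. Each step also gives $a_{n+1}\ge a_n/2>0$, so all these ratios are defined. Substituting these bounds into (2) yields
$$np-4n^2q\le r_n\le np+4n^2p^2\qquad(1\le n<N).$$
Since $r\le-\ln(1-r)\le r+r^2$ on $[0,\frac12]$, and $r_n^2\le4n^2p^2\le4n^2q$, we obtain
$$|\ln(1-r_n)+np|\le8n^2q.$$
Sum over $1\le n<N$, using $a_N=\prod_{n=1}^{N-1}(1-r_n)$ and $\sum_{n=1}^{N-1}n^2\le N^3/3$. ∎

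### 3.2 Two pairs with a common point

**Lemma 3.3 (Edge probabilities)** *Fix $k$ distinct classes, and declare a pair to be an edge when its class is one of them. Then (1) holds with $p=2k\,2^{-d}$ and $q=4k^2\,3^{-d}$.*

**Proof** The chosen classes contain $2k$ sign vectors, and $\chi(X^{(1)},X^{(2)})$ is uniform on $\Sigma_d$. This gives $p$, and clearly $p^2\le q$.

In coordinate $i$, the signs of $X_i^{(2)}-X_i^{(1)}$ and $X_i^{(3)}-X_i^{(1)}$ determine the rank of $X_i^{(1)}$ among the three values. That rank is uniform, so any prescribed pair of signs has probability at most $\frac13$. By independence of the coordinates, each of the $(2k)^2$ admissible pairs of sign vectors has probability at most $3^{-d}$. ∎

### 3.3 Why a general correlation inequality is unnecessary here

Bounding ratios of avoidance probabilities by induction is the method of the local lemma (Erdős and Lovász, 1975). The upper bound in Lemma 3.1 is an analogue of its basic inequality, isolated by Harvey and Vondrák (2017, Claim 3). Boppana and Spencer (1989) and Spencer (1998) multiply estimates of conditional probabilities to prove inequalities of Janson and Suen type. Inserting one particle at a time is also standard for hard spheres; see, for example, Perkins (2015).

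The general inequalities must handle the arbitrary subfamilies that remain when an event and its neighbours are removed. Here we remove sample points, and what remains is always the family of all pairs of a smaller i.i.d. sample. The induction therefore involves one numerical sequence, and both sides of the estimate come from (2).

The smallness condition $N^3q\to0$ already appears in the bounded-mean Poisson limit of Silverman and Brown (1978). For one fixed direction and bounded mean, Ilienko and Jin (2026) obtain a Poisson limit for comparable pairs by the Chen–Stein method. At the present threshold the mean has order $d$, and Pan (2026, Proposition 3.3) shows that the standard Chen–Stein error bound then exceeds the probability being estimated. In Lemma 3.1 the error carries the factor $a_{n-2}$, so it shrinks along with that probability.

## 4 Avoidance estimates with multiplicative error

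**Theorem 4.1 (Several unused classes)** *Let $[\sigma_1],\ldots,[\sigma_k]$ be distinct classes, where $k\ge1$ and $8kN\le2^d$. Then*
$$\bigl|\ln\mathbb P(K_{\sigma_1}=\cdots=K_{\sigma_k}=0)+k\lambda_N\bigr|\le11\,k^2N^33^{-d}.$$

**Proof** For the edges of Lemma 3.3, the probability in question is $a_N$. We have $Np\le\frac14$ and $\binom N2p=k\lambda_N$, so Lemma 3.2 gives the bound with constant $32/3<11$. ∎

Pan's Theorem 4.1 bounds the relative error by $Ck^2\eta_N$ when $k^2\eta_N\le c_0$, where
$$\eta_N=N^33^{-d}+N2^{-d}+\lambda_N2^{-d}.$$
That statement follows with $c_0=1/11$ and $C=22$. Indeed, $k^2\eta_N\le1/11$ forces $8kN\le2^d$, and $|e^x-1|\le2|x|$ for $|x|\le1$.

**Corollary 4.2 (Factorial moments)** *Put $L=\lfloor d\,2^{d/2}\rfloor$. For each fixed $k\ge1$, uniformly over $N\le L$ as $d\to\infty$,*
$$\mathbb E(Z_N)_k=(1+o(1))\,\nu_N^k.$$

**Proof** For large $d$ we have $8kL\le2^d$, and $L^33^{-d}\le d^3(\sqrt8/3)^d\to0$. By Theorem 4.1, any $k$ distinct classes are therefore all unused with probability $(1+o(1))e^{-k\lambda_N}$, uniformly. Sum over the $(2^{d-1})_k\sim2^{k(d-1)}$ ordered choices of these classes. ∎

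## 5 The antichain-direction threshold

**Theorem 5.1 (Threshold theorem; Pan, 2026)** *In the random model, the following hold as $d\to\infty$.*

(a) *When $c_N\to+\infty$, the set $\operatorname{Ant}(A_N)$ is empty with probability tending to one.*

(b) *When $c_N\to-\infty$, we have $\nu_N\to\infty$ and $Z_N/\nu_N\to1$ in probability. Thus $\operatorname{Ant}(A_N)$ is nonempty with probability tending to one.*

(c) *When $c_N\to c\in\mathbb R$, the law of $Z_N$ tends to $\operatorname{Poisson}(e^{-c})$. Thus $\operatorname{Ant}(A_N)$ is empty with probability tending to $\exp(-e^{-c})$.*

**Proof** Since $\lambda_L\sim d^2$, we have $c_L\to+\infty$. For fixed $d$, the quantity $c_N$ increases with $N$. In cases (b) and (c), it follows that eventually $N\le L$, so Corollary 4.2 applies.

(a). Let $n=\min\{N,L\}$, so that $c_n=\min\{c_N,c_L\}\to+\infty$. A class unused by $A_N$ is unused by $A_n$. Hence
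$$\mathbb P(Z_N\ge1)\le\mathbb EZ_n=(1+o(1))e^{-c_n}\longrightarrow0.$$

(b). Here $\nu_N=e^{-c_N}\to\infty$, and the first two factorial moments give
$$\mathbb E\Bigl(\frac{Z_N}{\nu_N}-1\Bigr)^2=\frac{\mathbb E(Z_N)_2+\mathbb EZ_N}{\nu_N^2}-\frac{2\,\mathbb EZ_N}{\nu_N}+1\longrightarrow0.$$
Markov's inequality gives convergence in probability.

(c). With $\mu=e^{-c}$, we have $\mathbb E(Z_N)_k\to\mu^k$ for every $k\ge0$. We finish with the classical Bonferroni sieve. For integers $z,j,R\ge0$, the sum
$$\sum_{s=0}^R(-1)^s\frac{(z)_{j+s}}{j!\,s!}$$
equals $\mathbf 1[z=j]$ if $z\le j$, and equals $(-1)^R\binom zj\binom{z-j-1}{R}$ if $z>j$. It therefore bounds $\mathbf 1[z=j]$ from above for even $R$ and from below for odd $R$. Put $z=Z_N$, take expectations, and pass to the limit with $R$ fixed. Letting $R\to\infty$ through each parity gives
$$\mathbb P(Z_N=j)\longrightarrow\sum_{s\ge0}(-1)^s\frac{\mu^{j+s}}{j!\,s!}=e^{-\mu}\frac{\mu^j}{j!}.$$
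∎

## 6 Consequences for identification from negative examples

Fix a target direction $\sigma^*$, and call a pair of $A_N$ *negative* if it is incomparable under $\sigma^*$. Let $\mathcal V_N^-$ be the set of directions under which all negative pairs are incomparable. The negatives *identify* the target when $\mathcal V_N^-=\{\pm\sigma^*\}$.

**Theorem 6.1 (Identification from negatives; Pan, 2026)** *Put $W_N=\frac12|\mathcal V_N^-|-1$, and let $d\to\infty$.*

(a) *When $c_N\to+\infty$, the identification probability tends to one.*

(b) *When $c_N\to c\in\mathbb R$, the law of $W_N$ tends to $\operatorname{Poisson}(e^{-c})$, and the identification probability tends to $\exp(-e^{-c})$.*

(c) *When $c_N\to-\infty$, we have $|\mathcal V_N^-|/(2\nu_N)\to1$ in probability, and the identification probability tends to zero.*

*In particular, the identification probability tends to one exactly when $c_N\to+\infty$.*

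**Proof** The target class always lies in $\mathcal V_N^-$, and any other class does so exactly when it is unused. Thus
$$W_N=Z_N-\mathbf 1[K_{\sigma^*}=0],$$
and identification means $W_N=0$. Since $W_N\ge0$ and $Z_N-1\le W_N\le Z_N$, parts (a) and (c) follow from Theorem 5.1(a) and (b), respectively.

In part (b), eventually $N\le L$, so Theorem 4.1 gives $\mathbb P(W_N\ne Z_N)=(1+o(1))e^{-\lambda_N}\to0$. Now apply Theorem 5.1(c).

Finally, if $c_N\not\to+\infty$, some subsequence falls under (b) or (c). Along it the identification probability has a limit below one. ∎

## 7 Remaining questions

In the critical window, Theorem 4.1 gives relative error $o(1)$ for $k=o\bigl(d^{-3/4}(9/8)^{d/4}\bigr)$ classes. We have not determined the largest range of $k$ in which this approximation holds uniformly.

Lemmas 3.1 and 3.2 remain valid when coordinates can tie. A tied pair is comparable under several classes, however, so $p$ need no longer be proportional to $k$. The law of $Z_N$ in that setting requires a further argument.
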